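# Linear Programming by Image Reconstruction: Two Thresholds for the Block Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tsuda and Rätsch remove occlusions by a linear program in which a weight λ ∈ (0,1) encourages the corrected pixels to form blocks. We ask how much of linear programming this program contains. On the 4-neighbor grid, the answer changes at λ = 1/5 and at λ = 1/3. Fix the point on the image manifold and the tolerance around it. For λ < 1/5, the program then splits into independent problems of bounded size. For λ < 1/3, its solution set is described by inequalities in two pixels each. Both thresholds are sharp. For rational λ > 1/5, two pixels can be coupled with a gain exponential in the image size. For rational λ > 1/3, every rational polytope is, up to scaling and translation, a coordinate projection of the solution set. The number of pixels is linear in the dense binary description of the polytope, once it is scaled into the unit cube. Both constructions work without basis images, for any fixed sparsity parameter 0 < ν < 1 − λ.

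**Index Terms**—Image reconstruction, block noise, linear programming, universality, two variables per inequality.

## I. INTRODUCTION

Many convex models for image restoration are much simpler than general convex programs. For instance, if one penalizes the sum of absolute differences between neighboring pixels, the problem can be solved by minimum cuts [2], [3]. The linear program (LP) of Tsuda and Rätsch [1] looks similar. It charges each pixel for the size of its correction and, with weight λ, for the *largest* difference between that correction and a neighboring one. For λ < 1/6, their Lemma 1 implies that the correction is simply a soft-thresholded residual. Their example with block noise, however, uses λ = 1/2. It is natural to ask what kind of problem is being solved there.

Some special LPs are known to encode all others. Examples are two-commodity flow [4], [5] and three-way transportation [6]. Closest to our subject, Průša and Werner proved this for the LP relaxations of min-sum and Potts labeling [7], [8]. Kyng and Zhang [9] proved a related result for linear systems arising from total variation. These reductions are free to design a graph, its costs, or both. In the LP of [1], the grid and all weights are prescribed, and one can choose only a gray value for each pixel.

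This paper shows that the gray values suffice for every rational λ > 1/3 and, at a fixed tolerance and manifold point, for no λ < 1/3. A second threshold, λ = 1/5, marks the end of the range in which the program splits into small pieces. All results come from reading the dual variables as forces that hold a pixel up against the ℓ₁ penalty. Bounding these forces gives the two structure results, and arranging them to approach the bounds gives the two constructions.

## II. THE EXTENDED LP AND ITS OPTIMALITY CONDITIONS

### A. Formulation

Let $x$ be an image on a rectangular grid of $N\ge2$ pixels, let $G(n)$ be the 4-neighborhood of pixel $n$, and let $t_1,\dots,t_J$ be basis images. The extended LP of [1] is

$$\min_{\alpha,\beta,\gamma,\epsilon}\ \frac{\lambda}{N}\sum_n\gamma_n+\frac{1-\lambda}{N}\sum_n|\alpha_n|+\nu\epsilon \tag{1}$$

subject to $|x_n+\alpha_n-\sum_j\beta_jt_{jn}|\le\epsilon$ and $|\alpha_n-\alpha_m|\le\gamma_n$ for all $n$ and $m\in G(n)$. Put

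$$\mu=\frac{1-\lambda}{\lambda},\qquad r=\sum_j\beta_jt_j-x,\qquad \gamma_n(\alpha)=\max_{m\in G(n)}|\alpha_m-\alpha_n|.$$

For fixed $\beta$ and $\epsilon\ge0$, the correction solves

$$\min_\alpha\ E(\alpha)=\sum_n\gamma_n(\alpha)+\mu\|\alpha\|_1,\qquad |\alpha_n-r_n|\le\epsilon. \tag{2}$$

We write $F$ for the set of minimizers of (2) and think of $\alpha_n$ as a height. The values λ = 1/5 and λ = 1/3 correspond to μ = 4 and μ = 2.

### B. Shares and Lift

*Shares* are numbers $f_{nm}$, $m\in G(n)$, with $\sum_m|f_{nm}|\le1$ for each $n$. They satisfy $\sum_mf_{nm}(\alpha_m-\alpha_n)\le\gamma_n(\alpha)$. We say that they *fit* α if equality holds for every $n$. In that case

$$f_{nm}\ne0\ \Longrightarrow\ \operatorname{sign}(f_{nm})(\alpha_m-\alpha_n)=\gamma_n(\alpha), \tag{3}$$

and $\sum_m|f_{nm}|=1$ whenever $\gamma_n(\alpha)>0$. The *lift* of pixel $n$ is

$$\ell_n=\sum_m f_{nm}-\sum_m f_{mn}.$$

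We call the first sum the *own part* of the lift, and $-f_{mn}$ the *gift* of $m$ to $n$. Note that

$$\sum_{n,m}f_{nm}(\alpha_m-\alpha_n)=-\sum_n\ell_n\alpha_n.$$

Fitting shares parametrize the subgradients of the functions $\gamma_n$. Hence every $\alpha\in F$ has fitting shares such that

$$\alpha_n>\max(0,r_n-\epsilon)\ \Longrightarrow\ \ell_n\ge\mu,\quad\text{with equality if also }\alpha_n<r_n+\epsilon. \tag{4}$$

The same shares satisfy the condition obtained by changing the signs of $\alpha$, $r$ and $f$.

## III. SMALL BLOCK WEIGHTS

### A. Below One Fifth

Let $s_n$ be the point of $[r_n-\epsilon,r_n+\epsilon]$ nearest to zero. Call two pixels *close* if their grid distance is at most two.

*Proposition 1:* Let λ < 1/5 and $K=\lambda/(1-5\lambda)$. There are disjoint groups of at most $K$ pixels, determined by $s$ and $K$, such that every $\alpha\in F$ equals $s$ outside the groups. With these values fixed, (2) splits into one independent problem per group.

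*Proof:* We have μ > 4 and $K=1/(\mu-4)$. Take $\alpha\in F$, and call $n$ *raised* if $\alpha_n>s_n$. A raised pixel has $s_n\ge0$, and $\ell_n\ge\mu>4$ by (4). It therefore has four neighbors, each with a positive gift to it. By (3), every pixel close to $n$ has height at least $\alpha_n$.

Let $C(n)$ be the component of $n$ in $\{m:s_m\le s_n\}$, with closeness as adjacency. If $n$ is raised, induction along paths shows that all of $C=C(n)$ has height at least $\alpha_n$ and is raised. Only pixels in or next to $C$ contribute to the total lift of $C$, each by at most one. There are at most $4|C|+1$ of them, because the closed neighborhoods of close pixels intersect. Thus $\mu|C|\le4|C|+1$, that is, $|C|\le K$.

All raised pixels therefore lie in

$$R^+=\{n:\ |C(n)|\le K\text{ and }s\ge0\text{ on }C(n)\}.$$

Define $R^-$ in the same way from $-s$. It contains all pixels with $\alpha_n<s_n$. Our groups are the components of $R^+\cup R^-$.

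A component of $R^+$ lies in $C(n)$ for a member $n$ with largest $s_n$, so it has at most $K$ pixels. The same holds for $R^-$. Suppose $n\in R^+$ and $n'\in R^-$ are close. Then $s_n=s_{n'}=0$, and their component in $\{s=0\}$ is close to no negative and no positive pixel. It is then the whole image, so $N\le K$. In all cases the groups have the claimed size.

Finally, the pixels on which one $\gamma_m$ depends are mutually close, so they meet at most one group. ■

For λ < 1/6 we have $K<1$, and we recover the soft-thresholding rule of [1].

### B. Below One Third

The next proof uses the squares of the grid. A pixel diagonal to $n$ can give a positive gift only to the lower of the two neighbors it shares with $n$, or to both if they are tied.

*Proposition 2:* Let λ < 1/3. Then $F$, and each of its coordinate projections, is defined by linear inequalities with at most two variables each.

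*Proof:* Take $\alpha^\circ$ in the relative interior of $F$, with shares as in (4). Call a pixel *moving* if its height is not constant on $F$. Call a form $\pm(\alpha_m-\alpha_n)$, $m\in G(n)$, *tight for $n$* if it equals $\gamma_n$ at $\alpha^\circ$.

Each convex summand of $E$ is affine on $F$. A nonnegative affine function on $F$ that vanishes at $\alpha^\circ$ vanishes on all of $F$. So at $\alpha^\circ$ a moving pixel is nonzero and interior to its interval, and $\ell_n=\mu\operatorname{sign}\alpha_n^\circ$. Moreover, every $\alpha\in F$ satisfies:

1) every form tight for $n$ equals $\gamma_n(\alpha)$;
2) $\alpha_n=\alpha^\circ_n$ if $n$ is not moving, and $\alpha_n\alpha_n^\circ\ge0$ otherwise.

Conversely, let a feasible α satisfy 1) and 2). The shares fit it, so $E(\alpha)=\sum_n(\mu|\alpha_n|-\ell_n\alpha_n)=E(\alpha^\circ)$. These conditions therefore describe $F$.

Condition 1) for $n$ compares one tight form with all other forms of $n$. If $n$ is not moving, or if some tight form involves a neighbor that is not moving, two variables per comparison suffice. If $\gamma_n(\alpha^\circ)=0$, the condition reads $\alpha_m=\alpha_n$ for $m\in G(n)$. In the remaining case $\gamma_n(\alpha^\circ)>0$, and $n$ and all neighbors in its tight forms are moving. By symmetry, assume $\alpha_n^\circ>0$. Let

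$$Z=\{z\in G(n):\ \alpha_z^\circ-\alpha_n^\circ=\gamma_n(\alpha^\circ)\}.$$

We claim that every neighbor outside $Z$ has a positive gift to $n$. Suppose one does not. Let $a=\sum_{z\in Z}f_{nz}\in[0,1]$, and let $S\ge0$ be the total gift of $Z$ to $n$. The own part of $n$ is $2a-1$, so

$$\mu=\ell_n\le(2a-1)+S+(3-|Z|). \tag{5}$$

For empty $Z$ this contradicts μ > 2. Otherwise every $z\in Z$ is positive and moving, so $\ell_z=\mu$. We bound the contributions to these lifts.

- The own parts total at most $|Z|-2S$, since shares of total size $S$ point down to $n$.
- The gifts of $n$ total $-a$.
- The pixels straight beyond $Z$, as seen from $n$, give at most $|Z|$.
- A pixel diagonal to $n$ is adjacent to two neighbors $z,w$ of $n$. If its gift to $z\in Z$ is positive, (3) gives $\alpha^\circ_w\ge\alpha^\circ_z$, so $w\in Z$. Since $1\le|Z|\le3$, there are at most $|Z|-1$ such diagonal pixels, and each gives at most one in total.

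Hence $|Z|\mu\le3|Z|-1-a-2S$. Adding (5) yields

$$(|Z|+1)\mu\le2|Z|+1+a-S\le2(|Z|+1), \tag{6}$$

which again contradicts μ > 2. This proves the claim.

By the claim and (3), all neighbors of $n$ are at least as high as $n$ throughout $F$. In particular $Z$ is nonempty. We may therefore replace condition 1) for $n$ by $\alpha_n\le\alpha_m\le\alpha_z$ for all $m\in G(n)$ and $z\in Z$.

Finally, Fourier–Motzkin elimination preserves the property of having two variables per inequality. ■

In particular, for λ < 1/3 no projection of $F$ is a scaled translate of the simplex $\{\xi\ge0:\xi_1+\xi_2+\xi_3\le1\}$.

## IV. DESIGNING THE SOLUTION SET

From now on λ is rational, $0<\nu<1-\lambda$, and $J=0$, so the basis contributes nothing. The tolerance ε is optimized as in (1). Constants in $O(\cdot)$ depend only on λ and ν.

### A. Preliminaries

We choose the shares first and the image afterwards. A *landscape* consists of:

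- a rectangle $B$ of $M$ pixels, and heights $h$ that are positive on $B$ and zero outside;
- shares that vanish on all edges not meeting $B$;
- a set of *signal* pixels in $B$, each with lift exactly μ and with an interval $I_n$ of length two.

A pixel of $B$ with $\ell_n\ne\mu$ is called *pinned*.

*Lemma 1:* For every landscape there are an image with $O(M)$ pixels and a lower bound $V$ for (1) with the following properties.

1) Let $\alpha\ge0$ lie in $I_n$ at the signal pixels and equal $h$ elsewhere. If the shares fit α, then α with ε = 1 is feasible and has value $V$.
2) Every feasible point of value $V$ has ε = 1, is fitted by the shares, lies in $I_n$ at the signal pixels, and equals $h$ at the pinned pixels.

*Proof:* Place $B$ in the middle of a larger rectangle of $N$ pixels. Let $\sigma_n=1$ in and next to $B$, and $\sigma_n=\theta>0$ at the remaining *outer* pixels. Put $\phi_n=\mu\sigma_n-\ell_n$. At outer pixels $\phi_n=\mu\theta$, and the other $|\phi_n|$ sum to $O(M)$.

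Choose θ so that $\sum_n|\phi_n|=\nu N/\lambda$. As $N/M$ grows, θ tends to $\nu/(1-\lambda)\in(0,1)$. So some $N=O(M)$ keeps θ bounded away from 0 and 1.

Let $r_n=-x_n$ be the midpoint of $I_n$ at signal pixels and $h_n+\operatorname{sign}\phi_n$ elsewhere. Set $V=\frac\lambda N\sum_n\phi_nr_n$. The objective of (1) minus $V$ equals $\lambda/N$ times

$$\sum_n\Big[\gamma_n-\sum_mf_{nm}(\alpha_m-\alpha_n)\Big]+\mu\sum_n\big[|\alpha_n|-\sigma_n\alpha_n\big]+\sum_n\big[|\phi_n|\epsilon+\phi_n(\alpha_n-r_n)\big]. \tag{7}$$

Every bracket is nonnegative at a feasible point, and all brackets vanish in case 1). Conversely, if they all vanish, an outer pixel gives $\alpha_n=0$ and then ε = 1. The rest of 2) follows from feasibility and the first and third brackets. ■

Unless we specify otherwise, a pixel puts its whole unit, with the fitting sign, on one steepest edge. If it is level with all its neighbors, its shares are zero. We always leave a margin between the construction and the border of $B$.

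### B. Above One Fifth

Problems of bounded size, as in Proposition 1, produce only finitely many edge slopes in their projections. The next result thus shows that the threshold 1/5 is sharp.

*Proposition 3:* Let λ ∈ (1/5, 1) be rational, $0<\nu<1-\lambda$ and $J=0$. For each $k\ge1$ there is an image of $O(k)$ pixels such that the projection of the solution set of (1) onto some two pixels has an edge of slope $2^k$.

*Proof:* For λ > 1/3, apply Proposition 4 below to $\{\xi\in[0,1]^2:\xi_2\le2^k\xi_1\}$. So let $2\le\mu<4$, and let $q$ be the denominator of μ.

Take a strip of bounded width and height 4. Along its middle row place stages $0,\dots,k$. A stage consists of $2q$ signal pixels, with a single pixel of height 4, a *link*, between consecutive ones. The last signal pixel of a stage is directly adjacent to the first of the next stage. In stage $i$ the signal pixels have height $4-2^{i-k}\Delta$, where $\Delta\in[1/2,1]$, and interval $[2,4]$. Each puts its unit on an adjacent link, which is a steepest edge.

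The $j$th link of a stage gives $\tau_j$ to the left and $1-\tau_j$ to the right, where $\tau_j\in(0,1]$ equals $j\mu$ modulo 1. With $\tau_0=1$ and $\tau_{2q}=0$, the $j$th signal pixel still needs the lift $\mu-\tau_j-(1-\tau_{j-1})$. This is an integer in $(\mu-2,\mu]$, so it is 1, 2 or 3.

The own part supplies one unit, and the neighbors in the two adjacent rows supply one each. We switch off an unwanted gift by placing a pixel of height 7 behind the giver. We do the same at the two ends of the row. This gives a landscape whose shares fit for every Δ, so all these arrays are optimal.

The links have negative lift and are pinned. By Lemma 1 and (3), in every optimal solution the depth $4-\alpha_n$ does not increase within a stage, and at most doubles between stages. The last depth is thus at most $2^k$ times the first, with equality along the segment parametrized by Δ. ■

## V. LINEAR PROGRAMMING BY IMAGE RECONSTRUCTION

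We now state the main result. It covers the parameters λ = 1/2, ν = 1/4 of [1, Fig. 7]. Every rational polytope takes the form below after scaling and translation.

*Proposition 4:* Let λ ∈ (1/3, 1) be rational, $0<\nu<1-\lambda$ and $J=0$. Let $A$ be an $m_1\times m_2$ integer matrix with $|A_{ij}|<2^L$, let $b$ be an integer vector with $|b_i|\le m_22^L$, and put

$$P=\{\xi\in[0,1]^{m_2}:\ A\xi\le b\}.$$

In $O(m_1m_2L)$ arithmetic operations one can construct an image of $N=O(m_1m_2L)$ pixels, with $O(L+\log m_2)$ bits each, together with pixels $n_1,\dots,n_{m_2}$ and numbers $V,h_0$ and $\delta>0$, such that the following holds for $\xi_j(\alpha)=(\alpha_{n_j}-h_0)/\delta$.

1) The optimal value of (1) is at least $V$, with equality if and only if $P\neq\emptyset$.
2) If $P\ne\emptyset$, all optimal solutions have ε = 1, and $\xi(\cdot)$ maps the set of optimal α onto $P$.
3) At a feasible point of value at most $V+\eta$, the vector $\xi(\alpha)$ violates each inequality of $P$ by at most $O(4^LN^3\eta)$.

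The proof occupies this section. By (3), a pixel that divides its unit between two edges enforces a linear equation. The difficulty is to give every signal pixel a lift of exactly μ while keeping all these divisions strict. We achieve this by keeping track of the shares modulo three.

### A. Wires

We have $0<\mu<2$. Let $q$ be the denominator of μ in lowest terms, and put $\kappa=1/(3q)$. The sign ≡ means congruence modulo $3\kappa$. Thus $\mu\equiv1\equiv0$, and a pixel of $B$ whose lift is $\not\equiv0$ is pinned.

We add 300 to all heights at the end, to make them positive. Before this shift, the background is a *plateau* of height 100. A *plug* is a pixel of height 20, and a *hole* is a pixel of height −200. Each signal pixel has an even integer *level* in $[-10,10]$. Its *deviation* from that level will be at most 1/8 in absolute value. The unspecified shares then obey three rules.

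- A signal pixel next to a hole has own part −1. Otherwise, if it is next to the plateau, it has own part +1.
- A non-signal pixel of height at most 20 that is next to the plateau gives nothing to signal pixels.
- A plateau pixel next to a signal pixel gives its unit to its lowest neighbor.

In each use of the third rule, the lowest neighbor is unique by a margin of at least one before deviations. So the same shares fit for all permitted deviations.

A *link* is a plateau pixel between two signal pixels of equal level, whose other two neighbors are plateau. It gives $\tau\in(0,1)$ to one signal pixel and $1-\tau$ to the other. By (3), it makes their heights equal.

A *wire* is an induced path of signal pixels in a square lattice of step two, with links between consecutive pixels. An interior pixel of a wire has two further neighbors, its *sides*. Choosing them as

$$(\text{hole, plug}),\qquad(\text{hole, plateau}),\qquad(\text{plug, plug})$$

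makes its own part plus the gifts of its sides equal to −1, 0 or 1, respectively. Sides and links are never adjacent to one another, so these choices are independent.

Suppose such a pixel receives $\tau\in(0,1)$, $\tau\not\equiv0$, from one direction. Since $\lfloor\mu-\tau\rfloor\in\{-1,0,1\}$, we can choose its sides so that it needs exactly the fractional part of $\mu-\tau$ from the other direction. We call this the *wire rule*. The amount needed lies in (0,1) and is $\equiv-\tau$.

A *port* is a signal pixel with an outgoing link. Its *demand* is the gift it needs from that link to reach lift μ. Consider two ports of equal level with demands $\tau,\tau'\in(0,1)$, where $\tau\equiv-\tau'\not\equiv0$. Repeating the wire rule joins them by a wire with $j$ interior pixels whenever

$$\tau+\tau'+j\mu\in\mathbb Z. \tag{8}$$

This condition selects one residue class of $j$ modulo $q$.

### B. Mirrors and Forks

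A *mirror* has a non-signal center of height $H$, a signal neighbor $u$ of level $H+D$, and a signal neighbor $d$ of level $H-D$, where $D\ge1$. These two may be opposite or perpendicular. The other neighbors of the center have height $H$. The links of $u$ and $d$ point away from the center.

The center puts share $t$ on $u$ and $-(1-t)$ on $d$, where

$$t=\max(0,1-\mu)+\kappa\qquad\text{or}\qquad t=\max(0,1-\mu)+2\kappa.$$

Its lift is $2t-1\not\equiv0$, so it is pinned. By (3), the deviations of $u$ and $d$ are opposite.

Apply the wire rule to $d$, putting any hole on a side not adjacent to $u$. A plateau side does give its unit to $d$, which is its lowest neighbor. The sides of $u$ give nothing to $u$, since each is a plug or is plateau with a neighbor lower than $u$. The demand of $u$ is therefore $\mu-1+t\in(0,1)$. Both ports have demand $\equiv t$, and we can choose $t\equiv\kappa$ or $t\equiv-\kappa$.

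A *fork* is built in the same way, with $H=0$, $D=2$, and two lower signal pixels opposite each other. The center puts share $\max(0,1-\mu)+\kappa$ on $u$. It gives κ and $\min(1,\mu)-2\kappa$ to the lower pixels. These three positive numbers sum to one and are all $\equiv\kappa$.

A fork stores a variable $X$ as the deviation $\delta X$ of $u$. Each of its three ports has, for some sign $s=\pm1$,

$$\text{deviation } s\delta X\quad\text{and demand}\equiv s\kappa. \tag{9}$$

### C. Gates

A *gate* enforces $X+Y=2W$. We use the left pattern for μ ≤ 1 and the right pattern for μ > 1.

```
 .   .   =   .   .          .   .   *   .   .
 .   O   d   .   .          .   #   u'  e   .
 .   ρ   c   u   =          =   d   c   u   =
 .   ρ   w   ρ   .          .   ρ   w   ρ   .
 .   ?   v   ?   .          .   ?   v   ?   .
 .   .   =   .   .          .   .   =   .   .
```

Dots and $e$ are plateau, `=` is a link, `O` is a hole, and `#` is a plug. The pixels `?` are set by the wire rule for $v$, and `*` is specified below. Put

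$$g=\mu-1+2\kappa,\qquad\rho=\operatorname{sign}g.$$

Then $0<|g|<1$ and $g\equiv-\kappa$. The pixel $w$ and the pixels marked ρ are non-signal pixels of height ρ. The signal pixels $c,u,u',d,v$ have levels $0,4,4,-4,\rho-1$.

The center $c$ puts share $-\kappa$ on $d$ and positive shares totaling $1-\kappa$ on its upper signal neighbors. By (3), the deviations $\delta X,\delta Y,\delta W$ of $u,d,c$ satisfy $X+Y=2W$, and $u'$ has the same height as $u$.

The pixel $w$ gives $g$ to $c$ and $1-|g|$ to $v$. Hence $\ell_c=1-2\kappa+g=\mu$. If ρ = 1, then $w$ makes the heights of $c$ and $v$ equal. If ρ = −1, its lift is $2|g|-1\not\equiv0$, so it is pinned and acts as the center of a mirror. In both cases $v$ has deviation $\rho\delta W$ and demand $\equiv-\rho\kappa$.

It remains to compute the demands of $u$ and $d$.

- Let μ ≤ 1. The pixel $u$ has own part 1 and receives $-(1-\kappa)$ from $c$. The pixel $d$ has own part −1 and receives κ from $c$ and 1 from its plateau side. Both demands are $\mu-\kappa$.
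- Let $1<\mu\le3/2$. Make `*` a plug. Let $c$ put share κ on $u'$, and let $e$ give $\mu-1+\kappa$ to $u'$ and the rest of its unit to $u$. Then $\ell_{u'}=\mu$. The demands of $u$ and $d$ are $2\mu-2-\kappa$ and $\mu-1-\kappa$.
- Let $3/2<\mu<2$. Leave `*` on the plateau. Let $c$ put share $2-\mu+\kappa$ on $u'$, and let $e$ give κ to $u'$ and the rest to $u$. Then $\ell_{u'}=\mu$. The demands of $u$ and $d$ are $2\mu-3-\kappa$ and $\mu-1-\kappa$.

All these divisions are strict, and all demands lie in (0,1). Thus the port of each of the three slots, carrying a quantity $X$ say, has for some sign $s$

$$\text{deviation } s\delta X\quad\text{and demand}\equiv-s\kappa. \tag{10}$$

As μ approaches 2, the third case approaches equality in (6) with $Z=\{u,u'\}$. This is why the construction reaches the threshold of Proposition 2.

To put the constant zero into a slot, we end its link in a single non-signal pixel at the level of the port. The lift of that pixel is an integer minus the demand of the port, so it is pinned.

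### D. Connections

Color the grid like a chessboard. The ports of a fork or a mirror all have one color. In a gate, $u$ and $d$ have one color and $v$ has the other.

*Lemma 2:* A fork port and a gate port of the same color can be connected so that the slot carries the variable of the fork. This is possible in any corridor whose width and length exceed a constant depending on $q$.

*Proof:* Insert two mirrors if the signs in (9) and (10) agree, and three otherwise. Use the intermediate level 8, or the levels 8 and 10. Choose each mirror so that its demand is congruent to the negative of the preceding demand. Its exit port then satisfies (9) with the opposite sign. The last demand matches (10), so (8) can be met on every wire.

For each wire, fix a parity of $j$ compatible with (8). Let Λ be the lattice generated by (1,1) and (1,−1). The ends of a wire with $j$ interior pixels differ by $(j+1)(2,0)$ modulo $2\Lambda$. Conversely, well-separated ports with this difference can be joined in a wide corridor. Rectangular detours add any even number of pixels, so bounded detours achieve (8).

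It remains to place the mirrors consistently. The two given ports differ by an element of Λ. Depending on its shape and orientation, a mirror displaces the path by any one of the three nonzero elements of $\Lambda/2\Lambda\cong\mathbb Z_2^2$, without any change in its demands. Every element of this group is a sum of two nonzero elements, and also a sum of three. Hence the mirrors can supply the displacement that the wires leave over. ■

### E. Assembling the Image

Forks, gates and connections realize any planar system of equations $X+Y=2W$, with zero allowed in a slot, provided that:

- each variable fills exactly three slots;
- the variables are two-colored so that, in each equation, $X$ and $Y$ have one color and $W$ the other.

We bring $P$ into this form. The first step is the usual encoding by binary expansion, as in [4], [7].

Write $A_{ij}=\sum_{l<L}2^lA_{ijl}$ with $A_{ijl}\in\{-1,0,1\}$. Take an array of cells with one row for each pair $(i,l)$ and with $m_2+1$ columns. Copies of $\xi_j$ pass down column $j$. Row $(i,l)$ accumulates $\sum_jA_{ijl}\xi_j$. The last column combines these sums into $(A\xi)_i$ by Horner's rule. Each cell needs a bounded number of equations $X+Y=Z$, with zero allowed, and communicates only with adjacent cells. Now make four local replacements.

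1) Replace each crossing of variables $X$ and $Y$ by the planar system $X+Y=Z$, $X+Y'=Z$, $X'+Y=Z$. It gives $X'=X$ and $Y'=Y$ on the far sides. This is the additive form of the crossover in [10].
2) Replace each variable with more than three occurrences by a chain of copies.
3) Color all existing variables white. Replace each equation $X+Y=Z$ by $X+Y=2W$ and $Z+0=2W$, with a new black variable $W$.
4) For each missing occurrence of a variable $X$, attach the three gates
$$X+Y=2W,\qquad W+0=2Y,\qquad W+0=2Y.$$
Here $Y$ and $W$ are new, $Y$ has the color of $X$, and $W$ has the other color. Both occur three times. The gates say $Y=X/3$ and $W=2X/3$, so they do not restrict $X$.

Each cell still has bounded size, and there are finitely many cell types. By Lemma 2, each can be drawn in a square of bounded side. We obtain a landscape with $O(m_1m_2L)$ pixels.

For $\xi\in[0,1]^{m_2}$ all variables are $O(m_22^L)$. Choose a power of two δ with $1/\delta=O(m_22^L)$ so that all deviations, and all $\delta|b_i|$, are at most 1/8. Let $n_j$ be the upper pixel of a fork for $\xi_j$, and let $h_0$ be its level.

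A lower bound on a variable becomes the left end of $I_n$ at the upper pixel of its fork. An upper bound becomes the left end of $I_n$ at a lower pixel. We impose $0\le\xi_j\le1$ and $(A\xi)_i\le b_i$ in this way, and center all other intervals at their levels. Lemma 1 then supplies the image. Its values are bounded integer multiples of δ, which gives the claimed bit length.

*Proof of Proposition 4:* Every $\xi\in P$ extends to a solution of all gate equations. The resulting heights are fitted by the shares, so they have value $V$ by part 1) of Lemma 1. Conversely, by part 2) and (3), a feasible point of value $V$ has ε = 1 and satisfies all gate equations and bounds. Its vector $\xi(\alpha)$ thus lies in $P$. This proves 1) and 2).

For 3), each bracket in (7) is $O(N\eta)$. All nonzero shares, and all nonzero $\phi_n$ on $B$, are at least κ in absolute value, and θ is bounded away from 0 and 1. Hence ε = 1, the equations (3), the pinned heights and the bounds all hold up to $O(N\eta)$. Connections have bounded length, so every gate equation holds up to $O(N\eta/\delta)$.

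These errors add along the columns and rows of cells, which costs a factor $O(N)$. Horner's rule costs a further factor $O(2^L)$. The total is $O(N^22^L\eta/\delta)=O(4^LN^3\eta)$. ■

## VI. CONCLUDING REMARKS

The weight λ was introduced to control the shape of the reconstructed region. We have shown that it also controls what the program can express, with changes at 1/5 and 1/3.

Proposition 4 has a consequence for algorithms. Suppose that, for one pair (λ, ν) in its range, a feasible point of (1) within η of the optimum can be found in time $N^c$, up to a polynomial in the bit length and $\log(1/\eta)$. Then a dense feasible system of $m$ inequalities on $[0,1]^m$ can be solved to accuracy η in time $m^{2c}$, up to a polynomial in $L$ and $\log(m/\eta)$. The best exponent we know for dense LPs is the matrix multiplication exponent [11], [12], for which the bound 9/4 has been announced [13]. Any $c<9/8$ would improve on this.

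The difficulty comes from the particular penalty. One could replace $\gamma_n$ by the maximum minus the minimum of α over $n$ and its neighbors, which changes it by a factor of at most two. Problem (2) then has a separable convex objective and only difference constraints, so it is a network problem for every λ, of the kind treated in [2], [3].

We have not decided whether a bounded decomposition holds at λ = 1/5, or whether universality holds at λ = 1/3 or for irrational λ > 1/3. Our images are worst-case constructions, and the results make no claim about how often such configurations occur in natural images.

## REFERENCES

[1] K. Tsuda and G. Rätsch, "Image reconstruction by linear programming," *IEEE Trans. Image Processing*, vol. 14, no. 6, 2005.

[2] D. S. Hochbaum, "An efficient algorithm for image segmentation, Markov random fields and related problems," *J. ACM*, vol. 48, no. 4, 2001.

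[3] A. Chambolle and J. Darbon, "On total variation minimization and surface evolution using parametric maximum flows," *Int. J. Computer Vision*, vol. 84, no. 3, 2009.

[4] A. Itai, "Two-commodity flow," *J. ACM*, vol. 25, no. 4, 1978.

[5] M. Ding, R. Kyng, and P. Zhang, "Two-commodity flow is equivalent to linear programming under nearly-linear time reductions," arXiv:2201.11587, 2022.

[6] J. A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," *SIAM J. Optimization*, vol. 17, no. 3, 2006.

[7] D. Průša and T. Werner, "Universality of the local marginal polytope," in *Proc. CVPR*, 2013, pp. 1738–1743.

[8] D. Průša and T. Werner, "LP relaxation of the Potts labeling problem is as hard as any linear program," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 39, no. 7, 2017.

[9] R. Kyng and P. Zhang, "Hardness results for structured linear systems," in *Proc. FOCS*, 2017.

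[10] W. F. McColl, "Planar crossovers," *IEEE Trans. Computers*, vol. C-30, no. 3, 1981.

[11] M. B. Cohen, Y. T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time," *J. ACM*, vol. 68, no. 1, 2021.

[12] "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403, 2026.

[13] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, 2026.
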